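\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{{\rm Dir}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A collapse threshold for the continuous model of cell sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Emily and Fran\c cois modeled cell sorting by a Gibbs measure on marked Dirichlet tessellations. They allowed contact energies of either sign, and imposed bounds $d$ and $D$ on the distance between neighbors, which they regarded as technical. We determine what happens without these bounds. In a convex window of fixed shape and large volume $V$ in $\R^k$, let $b$ be the product of the adhesion strength, the size of the most negative contact energy and the area of the largest hyperplane section. For bounded coupling constants, the tissue has $O(V)$ cells when $b\le(2k-2)\log V$. Once $b$ exceeds this value by $6k\log\log V$, the tissue collapses into thin sheets and has $(Ve^b)^{1/(2k-1)}$ cells, up to a factor $O(b\log b)$. For fixed parameters with a negative contact energy, every local sampler in a square of side $L$ has a mixing time at least doubly exponential in $L$. For such parameters we also determine the cell density, up to a power of $D$, when the bounds are kept on a large planar torus with $D$ large and $d\le D^{-6}$.
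\end{abstract}

\noindent
{\it {\bf Keywords: } Differential Adhesion - Gibbsian Model - Dirichlet Tessellation - Stability - Mixing Time.}

\section{Introduction}

According to Steinberg's Differential Adhesion Hypothesis, cells rearrange so as to lower an energy carried by their contacts \cite{Ste}. Graner and Glazier turned this idea into a lattice model \cite{GG}. Emily and Fran\c cois \cite{EF} replaced the lattice by the Dirichlet (Voronoi) tessellation of a marked point process, which they simulated by inserting and deleting cells. Their local stability lemma and their convergence statement assume that the contact energy $J$ is bounded in absolute value, and that neighboring cell centers are at a distance between $d$ and $D$. They describe these assumptions as technical and possibly unrealistic. It is therefore natural to ask whether the distance bounds can be removed.

The answer depends on the sign of $J$. Negative contact energies are used in lattice and vertex models, together with a term that restrains the cell perimeters \cite{Ouc,Far}. The model of \cite{EF} has no such term, and its number of cells is not fixed. Long interfaces are then favored, and the question is how far entropy can oppose them.

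Earlier mathematical work does not settle this question. The existence theory of Dereudre, Drouilhet and Georgii \cite{DDG} assumes stability, and the simulations of Dereudre and Lavancier \cite{DL} use geometric hard cores. The closest result is due to Jahnel and T\'obi\'as \cite{JT}. They proved that the edge length of a stationary planar Poisson--Voronoi tessellation in a disc has all exponential moments. We need instead the rate of growth of such moments, for centers confined to the window. Hirsch and Willhalm \cite{HW} studied condensation in spatial networks, and pointed out that families of almost parallel edges put Delaunay tessellations outside their framework.

In this study we show that a negative contact energy makes the tissue collapse into cells that span the window. We locate the threshold and find the exact exponent of the number of cells, in every dimension. We deduce a doubly exponential lower bound for simulation in a square, and we measure the protection given by $d$ and $D$. To our knowledge these results are new. The main tool is a bound on the volume of the configurations in which every cell has a large surface. Its planar case is modeled on the probability $e^{O(n)}n^{-2n}$ that $n$ random points are in convex position \cite{Val,Bar}. A link between large Voronoi cells and convex hulls was used earlier by Calka and Schreiber \cite{CS}.

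Section \ref{S2} describes the model and Section \ref{S3} gives the threshold. Section \ref{S4} treats simulation and the model with distance bounds. The lemmas are proved in the Appendix.

\section{The continuous model with negative contact energies}\label{S2}

\paragraph{The Hamiltonian.}
Let $W_0\subset\R^k$, $k\ge2$, be a convex body of volume one. The window is $W=LW_0$, of volume $V=L^k$. A configuration $\varphi=\{(x_1,\tau_1),\dots,(x_N,\tau_N)\}$ consists of centers in $W$ and types in a finite set $M$. The cell $\Dir(x_i)$ is the set of points of $W$ for which $x_i$ is a nearest center. The Hamiltonian of \cite{EF}, stated there for $k=2$, is
\[
H(\varphi)=\sum_{i\sim j}|\Dir(x_i\cap x_j)|\,J(\tau_i,\tau_j)
+\lambda\sum_i\big(|\Dir(x_i)|-A_{\tau_i}\big)^2\,\Gamma(A_{\tau_i}).
\]
The first sum runs over unordered pairs of cells with a common facet, and $|\Dir(x_i\cap x_j)|$ is the $(k-1)$-dimensional area of that facet. The function $J$ is symmetric, $\lambda\ge0$, the $A_\tau$ are target volumes and $\Gamma$ is the Heaviside function.

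Let $\E$ denote expectation for a Poisson process of unit intensity in $W$ with independent uniform types. For an adhesion strength $\theta>0$, the Gibbs measure $\pi$ has density $e^{-\theta H}/Z$ with respect to this process, where $Z=\E e^{-\theta H}$. No distance bounds are imposed until Section \ref{S42}.

\paragraph{Surface tensions.}
The parameters in \cite{EF} are calibrated through the surface tension
\[
\gamma_{12}=J(\tau_1,\tau_2)-\tfrac12\big(J(\tau_1,\tau_1)+J(\tau_2,\tau_2)\big),
\]
which is unchanged when a constant is subtracted from $J$. Collapse is governed by a different quantity, $\kappa=\max(0,-\min J)$. Let $\sigma$ be the largest $(k-1)$-dimensional area of a hyperplane section of $W$. In the plane, $\sigma$ is the diameter. We put
\[
\beta=\theta\kappa,\qquad b=\beta\sigma,\qquad q=2k-1,\qquad n_*=(Ve^{b})^{1/q}.
\]

\paragraph{Conventions.}
We fix $k,W_0,M,J$, the $A_\tau$ and a number $K$. The parameters $\theta$ and $\lambda$ may depend on $L$, subject to
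\begin{equation}\label{bounded}
\theta\le K,\qquad \theta\lambda\le K .
\end{equation}
Positive constants $c,C$ depend only on the fixed data and may change from line to line. For a convex body $P$ we write $S(P)$ for \emph{half} its surface area, and we put $S_x=S(\Dir(x))$. Recall that $S$ is monotone under inclusion of convex bodies, and that deleting centers enlarges the remaining cells.

\section{The collapse threshold}\label{S3}

Call a cell a \emph{sheet} if $S_x>(1-2q\log b/b)\,\sigma$. For large $b$, a sheet has at least almost as much surface as the two sides of a largest section of the window.

\begin{prop}\label{P1}
Assume \eqref{bounded} and let $L$ be large enough.
\begin{enumerate}
\item If $b\le(2k-2)\log V$, then $|\log Z|\le CV$ and $\pi(N>CV)\le e^{-V}$.
\item If
\begin{equation}\label{super}
b\ge(2k-2)\log V+6k\log\log V,
\end{equation}
then $cn_*/b\le\log Z\le Cn_*$. Moreover, with $\pi$-probability at least $1-e^{-cn_*/b}$,
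\[
\frac{c\,n_*}{b\log b}\le\#\{\text{sheets}\}\le N\le Cn_* .
\]
\end{enumerate}
\end{prop}

In particular, for fixed parameters with $\kappa>0$, however small,
\[
\log\log Z=\frac{\theta\kappa\,\sigma}{2k-1}+O(\log L),
\]
and the same formula holds for $\log N$ with probability tending to one. The elastic term has no effect on the leading order.

The exponent has a simple origin. To produce a stack of $n$ sheets, each center must be placed with precision $L/n$ along the stack, and with precision $L/n^2$ in each of the other $k-1$ directions. Each new contact gains a factor $e^b$. The stack thus has weight about $(Ve^b/n^{q})^n$. The next two lemmas state that no other arrangement does substantially better, and that a stack can be completed to a tissue at a small elastic cost.

\begin{lemma}[upper bound]\label{L1}
Let $Y_a=\sum_x\min(\beta S_x,a)$. Then $-\theta H\le Y_b+CV$, and for $3b/4\le a\le b$,
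\[
\log\E\, e^{N+Y_a}\le CV+C(Ve^a)^{1/q}.
\]
\end{lemma}

\begin{lemma}[lower bound]\label{L2}
For large $L$ we have $\log Z\ge-CV$. Under \eqref{super}, we have $\log Z\ge c_0n_*/b$ for a constant $c_0>0$.
\end{lemma}

The function $b-3q\log b$ is increasing for large $b$, and $3q<6k$. Hence, for large $L$, condition \eqref{super} implies
\begin{equation}\label{large}
b\ge\log V\qquad\text{and}\qquad n_*\ge Vb^3 .
\end{equation}

\paragraph{Proof of Proposition \ref{P1}.}
The two lemmas and Markov's inequality give
\[
-CV\le\log Z\le C(V+n_*),\qquad \pi(N>t)\le e^{C(V+n_*)-t}.
\]
In case 1 we have $n_*\le V$, and the claim follows. In case 2, these bounds, \eqref{large} and Lemma \ref{L2} give everything except the number of sheets.

Take $a=b-2q\log b$, so that the sheets are the cells with $\beta S_x>a$, and $(Ve^a)^{1/q}=n_*/b^2$. If there are at most $c_0n_*/(8qb\log b)$ sheets, then $Y_b\le Y_a+c_0n_*/(4b)$. By the two lemmas, this event has probability at most
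\[
\exp\Big(-\frac{c_0n_*}{b}+\frac{c_0n_*}{4b}+CV+\frac{Cn_*}{b^2}\Big)
\le\exp\Big(-\frac{c_0n_*}{2b}\Big)
\]
for large $L$. \eop

\section{Results for simulation and for the distance bounds}\label{S4}

\subsection{Simulation in a square}

Under \eqref{super}, a sampler that starts from $O(V)$ cells and inserts one at a time needs at least $cn_*/(b\log b)$ steps, in any window. In a square the mixing time is far larger, because the sheets must choose one of the two diagonals. The following bound covers the birth-death algorithm of Geyer and M{\o}ller \cite{GM}, on which \cite{EF} is based. It also covers displacements and changes of type, each counted as one deletion and one insertion.

\begin{prop}\label{P2}
Let $W=[0,L]^2$, assume \eqref{bounded} and \eqref{super}, and let $L$ be large enough. Consider any Markov chain with invariant law $\pi$ that deletes at most $V$ centers and inserts at most $V$ centers in each step. There is an event $\mathcal A$ with $\pi(\mathcal A)\ge1/3$ such that the chain started from $\pi(\cdot\,|\,\mathcal A)$ is at total variation distance at least $1/4$ from $\pi$ at all times $t\le e^{cn_*/b}$.
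\end{prop}

For fixed parameters with $\kappa>0$, the mixing time is therefore at least
\[
\exp\big(c\,L^{-1/3}e^{\sqrt2\,\theta\kappa L/3}\big).
\]

\paragraph{Proof.}
We use the standard bottleneck argument. Say that a cell \emph{follows} a diagonal if its interior has points within $L/10$ of both ends of that diagonal. Two distinct cells cannot follow different diagonals, since their interiors would contain crossing segments.

Let a planar convex body $P$ have diameter $\Delta$, and width $\omega\le\Delta$ perpendicular to a diameter. Then $S(P)\le\Delta+\omega$ and $|P|\ge\Delta\omega/2$. Thus a sheet of area at most $L$ has $\omega\le C$ and $\Delta\ge(1-o(1))\sqrt2L$, so it follows a diagonal. At most $L$ cells have area greater than $L$.

Let $\mathcal A_i$ be the event that at least $V+2$ cells follow diagonal $i$, and let $\mathcal B$ be the complement of $\mathcal A_1\cup\mathcal A_2$. Proposition \ref{P1} and \eqref{large} give $\pi(\mathcal B)\le e^{-cn_*/b}$. The events $\mathcal A_1$ and $\mathcal A_2$ are disjoint, and by symmetry each has probability $1/2-o(1)$.

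The chain cannot pass from $\varphi\in\mathcal A_1$ to $\varphi'\in\mathcal A_2$ in one step. Otherwise $\varphi\cap\varphi'$ would have at least two cells following each diagonal. Start the chain from $\pi(\cdot\,|\,\mathcal A_1)$. Its law is at most $3\pi$ at every time, and it must visit $\mathcal B$ before $\mathcal A_2$. So it lies in $\mathcal A_2$ at time $t$ with probability at most $3t\,\pi(\mathcal B)$. The claim follows after decreasing $c$. \eop

\subsection{The model with distance bounds}\label{S42}

We now restore the hypothesis of \cite{EF}. To avoid boundary effects we work on the planar square torus of side $L$, and identify configurations with their periodic extensions. Let $\Omega$ be the set of nonempty configurations in which any two neighboring centers are at a distance between $d$ and $D$. Put $Z_{d,D}=\E[e^{-\theta H};\Omega]$, and let $\pi_{d,D}$ be the corresponding Gibbs measure.

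\begin{prop}\label{P3}
Fix $\theta$, $\lambda$ and $J$ with $\kappa>0$, and put
\[
g=\frac{2\theta\kappa}{3\sqrt3},\qquad \mu=\min\big(1/d,\;e^{gD}\big).
\]
Let $D$ be large enough, $0\le d\le D^{-6}$ and $L\ge D^3$. Then $L^{-2}\log Z_{d,D}$ lies between $\mu D^{-5}$ and $\mu D$. So does the density $N/L^2$, with $\pi_{d,D}$-probability at least $1-2e^{-L^2}$.
\end{prop}

The proof uses Lemmas \ref{L3} and \ref{L4} of the Appendix. Constants may now depend on $\theta$.

\paragraph{Proof.}
\emph{Upper bound.} Almost surely on $\Omega$, every point $y$ is a convex combination $\sum p_iv_i$ of the vertices of a Delaunay triangle with sides at most $D$. Then
\[
\sum_i p_i|y-v_i|^2=\sum_{i<j}p_ip_j|v_i-v_j|^2\le D^2/3 .
\]
Hence each cell lies in the disc of radius $D/\sqrt3$ about its center. Item 1 of Lemma \ref{L3}, applied to this disc, gives
\[
-\theta H\le\sum_x\min(\beta S_x,3gD)+CL^2 .
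\]
Divide the torus into squares of side between $D$ and $2D$. The cells with centers in one square lie in the concentric square of side $4D$. Group the centers with $\beta S_x>1$ by square, and put all other centers in one further group. Apply \eqref{product}, and Lemma \ref{L4} with $\ell=4D$, $\delta=1/(4\beta D)$ and $z=e^{1+3gD}$. This gives
\[
\log\E[e^{N-\theta H};\Omega]\le CL^2+\frac{L^2}{D^2}\,CD^2\,(D^2e^{3gD})^{1/3}\le CL^2D^{2/3}e^{gD}.
\]
If $d>0$, each cell also contains a disc of radius $d/2$. Then $S_x\le2|\Dir(x)|/d$, so $-\theta H\le2\beta L^2/d$. Together these estimates yield
\begin{equation}\label{torusup}
\log\E[e^{N-\theta H};\Omega]\le CL^2D^{2/3}\mu .
\end{equation}

\emph{Lower bound.} Since $L\ge D^3$, we can choose $a=D-4+O(1/D)$ and $a'=\sqrt3a/2+O(1/D)$ such that $L/a$ and $L/(2a')$ are integers. The lattice generated by $(a,0)$ and $(a/2,a')$ then fits the torus. Its covering radius is $R=D/\sqrt3+O(1)$, and its hexagonal cell at the origin has the two vertices $(0,\pm R)$.

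Let $n=\lfloor\mu/D\rfloor\ge D^5-1$. Replace each lattice point by $n$ centers, one in each of the sets $B_1,\dots,B_n$ of Lemma \ref{L3}. Take the origin at the lattice point, a horizontal axis, $u=1/(2n)$ and $\ell=2D$. Let the types alternate between $\tau$ and $\tau'$, possibly equal, where $J(\tau,\tau')=-\kappa$.

These centers are at least $0.8u\ge d$ apart, and each is within distance one of its lattice point. Every cell therefore lies within $R+1$ of its center. Nonadjacent lattice points are more than $1.7D>2R+4$ apart. So neighboring centers come from equal or adjacent lattice points, and the configuration belongs to $\Omega$.

Consider a point at horizontal distance at most $1$ and vertical distance at most $R-C$ from a lattice point. For $C$ large, it is closer to that lattice point than to any other by more than $2$. By Lemma \ref{L3}, consecutive cells of a cluster thus share an edge of length at least $2R-C$. Each cell other than the first and last lies in a vertical strip of width $2u$. It has perimeter at most $4R+C$, so its other edges have total length at most $C$. Its area is also at most $C$. The first and last cells cost at most $CD^4$ in energy.

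Each $B_i$ has area $c/(Dn^3)$. Including its share of the Poisson factor $e^{-L^2}$, each cluster contributes to $Z_{d,D}$ a factor at least
\[
\Big(\frac{c\,e^{3gD}}{Dn^3}\Big)^{n}e^{-CD^4}\ge e^{n}.
\]
Hence $\log Z_{d,D}\ge cL^2\mu/D^3$.

With \eqref{torusup}, this proves the bounds on $Z_{d,D}$. Markov's inequality gives the upper bound on $N$. Finally, $-\theta H\le CDN$ on $\Omega$. So the event $N<L^2\mu D^{-5}$ has probability at most $\exp(CL^2\mu/D^4-cL^2\mu/D^3)\le e^{-L^2}$. \eop

\section{Discussion}

For fixed parameters and without distance bounds, $\log Z$ is $O(V)$ if and only if no contact energy is negative. In the three patterns simulated in \cite{EF}, the smallest contact energy listed is zero. These choices do not collapse, but they lie on the boundary of the stable region. Subtracting any positive constant from $J$ preserves the surface tension and makes a large enough tissue collapse. When $\kappa>0$, Proposition \ref{P3} shows that loose distance bounds set the cell density, whatever the target areas are.

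The threshold is low. In the units of \cite{EF} the window is a disc of radius one, and the threshold reads $\theta\kappa\approx\log V$, where $V$ is the mean number of reference points. For $V=600$ this is about $6.4$, while values of $\theta$ up to $20$ are used there. This comparison is only indicative, since our results are asymptotic.

We have not described the transition inside its window of width $O(\log\log V)$, and our bounds on $\log Z$ differ by a factor of order $b$. The proof of Proposition \ref{P2} uses the two diagonals of the square. In a disc the sheets can rotate, and we do not know whether mixing is doubly exponential there.

\section*{Appendix}

The proofs of Lemmas \ref{L1} and \ref{L2} rest on a geometrical lemma and an entropy bound, which we give first. We write points of $\R^k$ as $(\xi,s)$ with $\xi\in\R^{k-1}$. We call $s$ the height, and the line $\xi=0$ the axis.

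\begin{lemma}\label{L3}
\
\begin{enumerate}
\item Every convex body $P\subset W$ satisfies $S(P)\le\sigma+C|P|/L$.
\item Let $0<u\le\ell$, $\varepsilon=u^2/(100\ell)$ and
\[
B_i=\{(\xi,s):\ |\xi|\le\varepsilon,\ |s-iu|\le u/10\}.
\]
Consider a configuration that lies in finitely many consecutive $B_i$ and meets each of them. Its Dirichlet tessellation of the tube $|\xi|\le\ell$ has the following properties.
\begin{enumerate}
\item Unless $i$ is the first or last index, the cells with centers in $B_i$ lie in the slab $|s-iu|\le0.7u$.
\item If $B_i$ and $B_{i+1}$ each contain a single center, their common facet meets every line of the tube parallel to the axis, at a height between $iu$ and $(i+1)u$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{L3}.}
{\bf 1.} We may assume $S(P)>\sigma=cL^{k-1}$. By John's theorem, $P$ contains an ellipsoid with semi-axes $a_1\ge\dots\ge a_k$ and lies in its concentric $k$-fold dilate. Thus $S(P)\le Ca_1\cdots a_{k-1}$ and $|P|\ge ca_1\cdots a_k$. It follows that $P$ lies within distance
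\[
\omega=ka_k\le C|P|/L^{k-1}\le CL
\]
of a hyperplane $\Pi$. Since $W$ contains a ball of radius $cL$, its $\omega$-neighborhood lies in a homothetic copy $W'$ of $W$ with ratio $1+C\omega/L$. So $P$ lies in a right cylinder of height $2\omega$ with cross-section $W'\cap\Pi$. This cross-section has area at most $\sigma+C\omega L^{k-2}$, and the lateral surface is at most $C\omega L^{k-2}$. Monotonicity of $S$ gives the claim.

{\bf 2.} Let $(\xi,s)\in B_i$ and $(\xi',s')\in B_j$ with $i<j$. Their bisector meets the line above $\eta$, where $|\eta|\le\ell$, at the height $t$ given by
\[
(s'-s)(2t-s-s')=|\eta-\xi'|^2-|\eta-\xi|^2 .
\]
The right side is at most $6\ell\varepsilon=0.06u^2$ in absolute value, and $s'-s\ge0.8u$. Hence $|t-(i+j)u/2|<0.2u$. Applying this to consecutive indices gives (a).

At the crossing for the pair $(i,i+1)$, the same estimate shows that the center in $B_i$ is closer than all centers of smaller index. Likewise the center in $B_{i+1}$ is closer than all those of larger index. This gives (b). \eop

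For a nonnegative function $f$ on finite sets of points, put
\[
I(f)=\sum_{m\ge0}\frac1{m!}\int f(\{x_1,\dots,x_m\})\,dx_1\cdots dx_m .
\]
A Poisson expectation in $W$ is $e^{-V}$ times such a sum over points of $W$. Let $(f_1*\dots*f_r)(\varphi)$ be the sum of $\prod_i f_i(\varphi_i)$ over all ordered partitions of $\varphi$ into $r$ possibly empty sets. The multinomial formula gives
\begin{equation}\label{product}
I(f_1*\dots*f_r)=I(f_1)\cdots I(f_r).
\end{equation}

\begin{lemma}[entropy of large cells]\label{L4}
Let $Q$ be a cube of side $\ell$, and let $0<\delta\le1$ and $z\ell^k\ge1$. Let $\mathcal E_\delta$ be the family of finite subsets of $Q$ all of whose Dirichlet cells in $Q$ satisfy $S\ge\delta\ell^{k-1}$. Then
\[
\log I\big(z^{N}{\bf 1}_{\mathcal E_\delta}\big)\le C\delta^{-k}(z\ell^k)^{1/q},
\]
where $C$ depends only on $k$.
\end{lemma}

\paragraph{Proof of Lemma \ref{L4}.}
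By scaling we may take $Q=[0,1]^k$ and $z\ge1$.

We first sort the cells into a bounded number of classes. A unit normal has $\ell^1$-norm at least one, so $S(P)$ is at most the sum of the areas of the $k$ coordinate projections of $P$. Each cell therefore has a coordinate projection of area at least $\delta/k$. The volume of a convex body is at most its inradius times its surface area, so this projection contains a ball of radius $c\delta$. For a suitable $h=c\delta$, it then contains $k$ points
\[
w_0,\qquad w_j=w_0+he_j\quad(1\le j\le k-1)
\]
of the grid $h\mathbb Z^{k-1}$. Label the center by the direction of projection and by $w_0$. There are at most $C\delta^{1-k}$ labels.

Fix a label, say with projection along the last coordinate. Let $\mathcal F$ be the family of finite subsets of $Q$ in which every cell meets each segment $\{w_j\}\times[0,1]$, $0\le j\le k-1$. The centers with this label form a member of $\mathcal F$, because deleting the others enlarges their cells. By \eqref{product}, it suffices to prove
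\begin{equation}\label{onelabel}
\log I(z^N{\bf 1}_{\mathcal F})\le C(zh^{1-k})^{1/q}.
\end{equation}

Take a member of $\mathcal F$ with $n+1$ points $(\xi_i,s_i)$, ordered so that $s_1<\dots<s_{n+1}$. Ties form a null set. Put $\Delta_i=s_{i+1}-s_i$. Let $t_i^j$ be the height at which the bisector of points $i$ and $i+1$ meets the line above $w_j$. On this line, cell $i$ lies below $t_i^j$ and cell $i+1$ lies above it. Since every cell meets the segment,
\[
0\le t_1^j\le t_2^j\le\dots\le t_n^j\le1\qquad(0\le j\le k-1).
\]
A bisector is orthogonal to the segment joining its two centers. Hence the slopes in coordinate $j\ge1$ satisfy
\[
a_i^j:=\frac{\xi_{i+1}^j-\xi_i^j}{\Delta_i}=\frac{t_i^0-t_i^j}{h},
\qquad\text{and so}\qquad
|a_1^j|+\sum_{i<n}|a_{i+1}^j-a_i^j|\le\frac3h .
\]
The vectors $a^j\in\R^n$ that obey this bound form a set of volume $(6/h)^n/n!$. Given the heights, the coordinates $(\xi_1^j,\dots,\xi_{n+1}^j)$ thus range over a set of volume at most $\frac{(6/h)^n}{n!}\prod_i\Delta_i$.

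We multiply over the $k-1$ coordinates and integrate over the heights, using
\[
\int_{\Delta_i>0,\ \sum\Delta_i\le1}\ \prod_{i=1}^n\Delta_i^{k-1}\,d\Delta
=\frac{((k-1)!)^n}{(kn)!}\le\frac{((k-1)!)^n}{(n!)^k}.
\]
The ordered configurations have volume at most $(Ch^{1-k})^n/(n!)^{q}$. With $y=(Czh^{1-k})^{1/q}\ge z^{1/q}\ge1$, we obtain
\[
I(z^N{\bf 1}_{\mathcal F})\le1+z\sum_{n\ge0}\Big(\frac{y^n}{n!}\Big)^q\le1+ze^{qy}\le e^{Cy}.
\]
This is \eqref{onelabel}. \eop

\paragraph{Proof of Lemma \ref{L1}.}
The elastic term is nonnegative and each common facet belongs to two cells. Hence $-\theta H\le\beta\sum_xS_x$. By item 1 of Lemma \ref{L3}, this is at most $Y_b+C\beta V/L$, which proves the first claim.

If $b\le2$, then $Y_a\le2N$ and the second claim is immediate. Otherwise, enclose $W$ in a cube $Q$ of side $CL$, and split the centers into three groups according to whether
\[
\beta S_x\le1,\qquad 1<\beta S_x\le b/2,\qquad\text{or}\qquad \beta S_x>b/2 .
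\]
A center contributes to $e^{N+Y_a}$ a factor at most $e^2$, $e^{1+b/2}$ or $e^{1+a}$, respectively. Cells grow when the other groups are deleted and $W$ is replaced by $Q$. So the second group belongs to $\mathcal E_{c/b}$ and the third to $\mathcal E_c$. By \eqref{product} and Lemma \ref{L4},
\[
\log\E e^{N+Y_a}\le e^2V+Cb^k(Ve^{b/2})^{1/q}+C(Ve^a)^{1/q}.
\]
Since $a\ge3b/4$, the middle term is at most $C(Ve^a)^{1/q}$. \eop

\paragraph{Proof of Lemma \ref{L2}.}
Take a maximal family of disjoint unit balls in $W$. Place one center in each and none elsewhere. This event has Poisson probability at least $e^{-CV}$. The window is convex, has diameter at most $CL$ and contains a ball of radius $cL$. So each of its points is within distance $C$ of a unit ball contained in $W$, and hence within distance $C$ of a center. All cells then have bounded diameter, and $\theta H\le CV$. This gives $\log Z\ge-CV$.

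Now assume \eqref{super}, so that $\kappa>0$ and \eqref{large} holds. We build a stack of sheets and close it with two small rings.

\emph{The stack.} Let $\Sigma$ be a largest section of $W$, and let $B(o,cL)\subset W$. Put
\[
\Sigma'=(1-1/b)\Sigma+o/b,\qquad w=cL/b .
\]
By convexity, $\Sigma'+B(0,w)\subset W$. Also $\beta|\Sigma'|\ge b-(k-1)$. Choose coordinates with $0\in\Sigma'\subset\{s=0\}$.

Let $n$ be an integer with $V\le n\le n_*$. Take the sets $B_0,\dots,B_{n+1}$ of Lemma \ref{L3}, with $u=w/(2n)$ and $\ell={\rm diam}\,W$. They lie in $W$, and each has volume
\[
c\,u\,(u^2/L)^{k-1}\ge\frac{cV}{(bn)^q}.
\]
Place one center in each of $B_1,\dots,B_n$. Let the types alternate between $\tau$ and $\tau'$, possibly equal, where $J(\tau,\tau')=-\kappa$.

\emph{The rings.} A single center in $B_0$ or $B_{n+1}$ could have a very large cell, with a large elastic cost. We subdivide these cells as follows. Let $m=\lceil V\rceil$ and $\rho=\varepsilon/2$. Around the midpoint of each of $B_0$ and $B_{n+1}$, take a planar regular $m$-gon of radius $\rho$. Place one center, of any type, in the ball of radius $\rho/m^2$ about each vertex. These balls are disjoint and lie in $B_0\cup B_{n+1}$. Each has volume at least $e^{-Cb}$, because $\log V\le b$ and $\log n\le b$. No other centers are placed.

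For a center $x$ on a ring, the directions to its two ring neighbors are within $C/m$ of two opposite unit vectors $\pm e$. The two bisectors confine its cell to $\{y\in W:|\langle y-x,e\rangle|\le CL/m\}$. This cell therefore has volume at most $C$.

\emph{The energy.} By item 2 of Lemma \ref{L3}, each stack cell has volume at most $2u\sigma\le C$. The elastic part of $\theta H$ is thus at most $C(n+V)$. The same item shows that two stack cells touch only if they are consecutive, and that their common facet then projects onto a set containing $\Sigma'$. Every other facet belongs to one of the $2m$ ring cells. The facets of one such cell contribute at most $C\theta L^{k-1}\le Cb$ to $\theta H$. Altogether,
\[
-\theta H\ge(n-1)(b-k+1)-Cn-CVb .
\]
Multiplying $e^{-\theta H}$ by the Poisson probability of the construction gives
\[
Z\ge\Big(\frac{cVe^b}{(bn)^q}\Big)^ne^{-CVb}=\Big(\frac{c_1n_*}{bn}\Big)^{qn}e^{-CVb},
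\]
with constants independent of $n$. Choose $n=\lfloor c_1n_*/(eb)\rfloor$, where $e$ is now the base of the natural logarithm. For large $L$, this lies between $V$ and $n_*$ by \eqref{large}. Then $\log Z\ge qn-CVb\ge c_0n_*/b$, again by \eqref{large}. \eop

\end{document}
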